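# A sharp threshold for the Polak–Ribière–Polyak method with a closed-form stepsize formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labat and Idier proved that the Polak–Ribière–Polyak method yields $\liminf\|g_k\|=0$ on a bounded level set when each stepsize comes from $I$ relaxed minimizations of a quadratic majorant, with any relaxation parameter $\theta\in(0,2)$. We determine how much more can be guaranteed for possibly nonconvex objectives that are bounded below and have a $\mu$-Lipschitz gradient. Let the spectra of the majorants lie in $[\nu_1,\nu_2]$, and let $K=(1+\theta\mu/\nu_1)^I-1$. The worst-case mean of the first $N$ squared gradient norms has order $1/N$ if $K<1$, $(\log N/\log\log N)^2/N$ if $K=1$, and $1/\log N$ if $K>1$. In the last case we find the exact constant. Convergence of the whole gradient sequence is guaranteed in every dimension if and only if $K<1$, even with bounded level sets. For $I=1$, this is precisely the earlier stepsize restriction of Sun and Zhang. For $K\ge1$, a summability test identifies the sequences of times, with nondecreasing gaps, at which the gradient can become large again.

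**Key Words.** Conjugate gradient methods, stepsize formula, lower bounds, counterexamples, quadratic majorants.

## 1 Introduction

We study the minimization of a differentiable function $\mathcal J:\mathbb R^n\to\mathbb R$ by the Polak–Ribière–Polyak (PRP) conjugate gradient method. With $g_k=\nabla\mathcal J(x_k)$ and $y_k=g_{k+1}-g_k$, the iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=\pm(-g_k+\beta_kd_{k-1}),\tag{1}$$

$$\beta_0=0,\qquad \beta_k=g_k^{\mathrm t}y_{k-1}/\|g_{k-1}\|^2.\tag{2}$$

The plus sign is taken unless it gives $g_k^{\mathrm t}d_k>0$. The stepsize is zero if $d_k=0$. Otherwise $\alpha_k=\alpha_k^I$, where

$$\alpha_k^0=0,\qquad \alpha_k^{i+1}=\alpha_k^i-\theta\,\frac{d_k^{\mathrm t}\nabla\mathcal J(x_k+\alpha_k^id_k)}{d_k^{\mathrm t}Q_k^id_k},\quad 0\le i<I.\tag{3}$$

The symmetric matrices $Q_k^i$ have their spectra in $[\nu_1,\nu_2]\subset(0,\infty)$.

Formula (3) with $I=1$ is due to Sun and Zhang (Ref. 1); see also Chen and Sun (Ref. 2). They require $\theta<\nu_1/\mu$, where $\mu$ is a Lipschitz constant of $\nabla\mathcal J$. Labat and Idier (Ref. 3) observed that this excludes the linear conjugate gradient algorithm. Assuming that the $Q_k^i$ define majorants and that the level set is bounded, they proved $\liminf\|g_k\|=0$ for every $I$ and every $\theta\in(0,2)$.

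This conclusion leaves two questions open. Does $g_k$ tend to zero? And how large can the gradient be on average? For steepest descent with step $1/\mu$, the mean of the first $N$ squared gradient norms is $O(1/N)$.

Related questions have been studied for other stepsize rules. Powell (Ref. 4) showed that PRP with exact line searches can stay away from all stationary points, and Gilbert and Nocedal (Ref. 5) restored the liminf property by truncating $\beta_k$. The line search of Grippo and Lucidi (Ref. 6) makes every limit point stationary. Constant stepsizes are treated in Ref. 7, and worst-case rates with exact line searches on strongly convex functions in Ref. 8. A recent counterexample covering the Hestenes–Stiefel method is given in Ref. 9. For trust region methods, Yuan (Ref. 10) showed that liminf cannot always be replaced by lim. We know of no published answer to either question for the stepsize (3) on the whole domain of Ref. 3.

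We show that, over possibly nonconvex objectives, both answers depend on the number

$$K=(1+\theta\mu/\nu_1)^I-1.\tag{4}$$

If $K<1$, the squared gradient norms are summable. If $K>1$, their mean can decay as slowly as $1/\log N$, and we compute the exact worst-case constant. The value $K=1$ has a rate of its own. As soon as $K\ge1$, the gradients can fail to tend to zero on a coercive function of nine variables. For $I=1$, the inequality $K<1$ reads $\theta<\nu_1/\mu$. Thus the restriction of Refs. 1, 2, which is unnecessary for the liminf property, is sharp for both stronger properties.

Section 2 states the assumptions and two basic tools. Section 3 describes how the length of $d_k$ can be built up and then used to keep the direction almost fixed. Section 4 determines the worst-case mean square gradient, and Section 5 treats the convergence of the whole gradient sequence. Section 6 discusses parameter choices and other conjugacy formulas.

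## 2 Preliminaries

The parameters $\mu>0$, $\nu_2\ge\nu_1>0$, $\theta\in(0,2)$ and $I\ge1$ are fixed, and all constants may depend on them. We use the hypotheses of Ref. 3 on the whole space, with a lower bound on $\mathcal J$ in place of a bounded level set. All our examples are coercive, so they also satisfy the original hypotheses.

**Assumption 1.** *The gradient of $\mathcal J$ is $\mu$-Lipschitz on $\mathbb R^n$, and $\Delta=\mathcal J(x_0)-\inf\mathcal J$ is positive and finite.*

**Assumption 2.** *Each $Q_k^i$ is symmetric with spectrum in $[\nu_1,\nu_2]$, and for all $x,x'$,*
$$\mathcal J(x')\le\mathcal J(x)+(x'-x)^{\mathrm t}\nabla\mathcal J(x)+(x'-x)^{\mathrm t}Q_k^i(x'-x)/2 .$$

A choice of $n$, $\mathcal J$, $x_0$ and $\{Q_k^i\}$ satisfying both assumptions is called an *admissible problem*. Put

$$\tau=\theta/\nu_1,\qquad \kappa=\min(\mu,\nu_1),\qquad M=\min(\mu,\nu_2),$$

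$$u_k=\frac{d_k}{\|d_k\|},\qquad p_k=-g_k^{\mathrm t}u_k\ge 0,\qquad \gamma_k=\frac{p_k}{\|g_k\|}\le1,\qquad r_k=\frac{\|d_k\|}{\|g_k\|}.$$

We set $u_k=0$ if $d_k=0$. If some $g_k$ vanishes, the method stops, and we set $g_j=0$ and $p_j=0$ for $j\ge k$.

**Lemma 2.1.** *Let $C_0=2\nu_2/(\theta(2-\theta))$. For an admissible problem, and whatever the coefficients $\beta_k$,*

$$\|y_k\|\le Kp_k,\qquad \sum_kp_k^2\le C_0\Delta,\qquad \|g_k\|^2\le2M\Delta.\tag{5}$$

*Proof.* Suppose $d_k\ne0$, and let $\phi(t)=\mathcal J(x_k+tu_k)$ and $t_i=\alpha_k^i\|d_k\|$. By (3),
$$|t_{i+1}-t_i|\le\tau|\phi'(t_i)|\le\tau(p_k+\mu|t_i|).$$
Hence $p_k+\mu|t_i|\le(1+\tau\mu)^ip_k$, and $\|y_k\|\le\mu|t_I|\le Kp_k$.

By Assumption 2, the step from $t_i$ to $t_{i+1}$ lowers $\phi$ by at least $\phi'(t_i)^2/C_0$. Therefore $\mathcal J(x_k)-\mathcal J(x_{k+1})\ge p_k^2/C_0$, which gives the second inequality. The third follows from $\mathcal J(x_k-g_k/M)\le\mathcal J(x_k)-\|g_k\|^2/(2M)$. □

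We also use the $C^{1,1}$ form of Whitney's extension theorem (Ref. 11; see Ref. 12 for arbitrary sets).

**Lemma 2.2.** *Let $S\subset\mathbb R^n$, $F:S\to\mathbb R$ and $G:S\to\mathbb R^n$. Suppose that for all $x,x'\in S$,*

$$\|G(x')-G(x)\|\le\lambda\|x'-x\|,\qquad |F(x')-F(x)-G(x)^{\mathrm t}(x'-x)|\le\lambda\|x'-x\|^2.\tag{6}$$

*Then there is a differentiable function $W$ on $\mathbb R^n$ with $W=F$ and $\nabla W=G$ on $S$, whose gradient is $C_n\lambda$-Lipschitz. The constant $C_n$ depends only on $n$.*

Throughout, $\chi_0:[0,\infty)\to[0,1]$ is a fixed smooth function, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$.

## 3 Properties of the direction series

The first two lemmas hold for every admissible problem.

**Lemma 3.1.** *Let $A\ge1$ and $R_k=\max(r_k,A)$, and suppose $g_{k+1}\ne0$. Then*

$$r_{k+1}\le1+K\gamma_kr_k.\tag{7}$$

*In particular, $r_k\le1/(1-K)$ if $K<1$, and $r_k\le k+1$ if $K=1$. Moreover,*

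$$R_{k+1}\le(K+1/A)R_k\quad\text{if }K\ge1,\tag{8}$$

$$R_{k+1}\le3AK\gamma_kR_k\quad\text{if }\gamma_{k+1}<1/2.\tag{9}$$

*Proof.* By (2) and (5), $\|\beta_{k+1}d_k\|\le K\gamma_kr_k\|g_{k+1}\|$. This gives (7) and (8), and the bounds on $r_k$ follow from $r_0=1$.

If $K\gamma_kr_k\le1/2$, the angle between $d_{k+1}$ and $-g_{k+1}$ is at most $\pi/6$. So $\gamma_{k+1}<1/2$ forces $1<2K\gamma_kr_k$. Then $r_{k+1}\le3K\gamma_kr_k$ and $A\le2AK\gamma_kr_k$, which proves (9). □

**Lemma 3.2.** *Let $K\le1$ and $g_k\neq0$, and let $m$ be a positive integer with $m^m>\max(r_k,1)$. Then*

$$\|g_k\|^2\le36\,m\sum_{j=k}^{k+m}p_j^2.\tag{10}$$

*Proof.* Suppose that (10) fails. By (5) and the Cauchy–Schwarz inequality, $\|g_j-g_k\|\le\|g_k\|/6$ for $k\le j\le k+m$. Hence $\sum_{j=k}^{k+m}(3\gamma_j)^2\le1/m$, and (9) applies with $A=1$ to $j=k,\dots,k+m-1$. The inequality of arithmetic and geometric means gives
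$$1\le R_{k+m}\le R_k\prod_{j=k}^{k+m-1}3\gamma_j\le R_k\,m^{-m}<1,$$
a contradiction. □

To build examples, we first prescribe the gradients returned at the *evaluation points* $x_k+\alpha_k^id_k$. We then find a function that has these gradients. The move from one evaluation point to the next is called an *inner step*.

In the next two lemmas, $e$ and $f$ are orthonormal vectors, and $Q_k^i=Q$ is constant with $Qe=\nu_1e$. Fix an integer $B$ so large that the number $h>0$ defined by
$$(1-\tau h)^B(1+\tau\mu)=1$$
satisfies $h\le\kappa/4$.

Given $q>0$ and an integer $T\ge1$, define a continuous function $v$ as follows. It equals $q$ on $(-\infty,0]$. It then decreases with slope $-h$ to the value $q(1+\tau\mu)^{-IT}$, and increases with slope $\mu$ until it returns to $q$ at a point $\bar\xi$. Beyond $\bar\xi$ it equals $q$. Whatever $T$ is, $\bar\xi\le(1/h+1/\mu)q$.

**Lemma 3.3** (charging phase). *Suppose that $d_k=-g_k=qe$, and that the gradient returned at $x_k+\xi e$ is $-v(\xi)e$ for $0\le\xi\le\bar\xi$. Then the method reaches the minimum point of $v$ after $BT$ iterations, and $x_k+\bar\xi e$ after $T$ more. There it has $g=-qe$, $u=e$ and*

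$$r\ge\Gamma_T:=1+K+\dots+K^{T-1}.\tag{11}$$

*The same final state is reached after $T$ iterations if the run starts at the minimum point of $v$.*

*Proof.* An inner step along $e$ takes $\xi$ to $\xi+\tau v(\xi)$. It multiplies $v$ by $1-\tau h$ on the decreasing piece and by $1+\tau\mu$ on the increasing piece. By the choice of $h$, these pieces take exactly $BIT$ and $IT$ inner steps.

If $g_j=-v_je$ and $d_j=r_jv_je$, then (1) and (2) give $d_{j+1}=r_{j+1}v_{j+1}e$ with

$$r_{j+1}=1+(v_{j+1}/v_j-1)r_j,\tag{12}$$

provided that this number is positive. On the decreasing piece, the coefficient of $r_j$ lies in $(-1,0)$, so $r_j$ stays in $(0,1]$. On the increasing piece, the coefficient equals $K$. This proves (11). □

Now let $\eta\in(0,1)$, let $L$ be a positive integer, and let $a:\mathbb R^n\to[0,1]$. A *crossing phase* starts from $g_k=-qe$, $u_k=e$ and lasts $L$ iterations. The gradients returned have the form $-qe+bf$, where $b$ is chosen as follows.

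- At an evaluation point $z$ that is not an iterate, $b=a(z)$.
- At an iterate $x_j$ with $k<j<k+L$, we choose $b_j\in\{a(x_j)+\eta q,\ a(x_j)+3\eta q\}$ so that $|b_j-b_{j-1}|\ge\eta q$. Here $b_k=0$.
- At $x_{k+L}$, $b=0$.

The evaluation points strictly between $x_k$ and $x_{k+L}$ are called *crossing points*.

**Lemma 3.4** (crossing phase). *Suppose that $q\le1/4$ and*

$$r_k\ge q^{-5}(\eta^2q/8)^{-L}.\tag{13}$$

*Then every inner step of the crossing phase lies in the span of $e$ and $f$, and equals $\tau qe+O(q^5)$, uniformly in $\eta$, $L$ and $a$. At the end, $d_{k+L}=-g_{k+L}=qe$.*

*Proof.* Put $\sigma=\eta^2q/8$. All the gradients have norm at most 2. For $k<j<k+L$ we have $b_j/\|g_j\|\ge\eta/2$, so
$$\frac{\|\beta_jd_{j-1}\|}{\|g_j\|}=\frac{b_j|b_j-b_{j-1}|}{\|g_j\|\,\|g_{j-1}\|}\,r_{j-1}\ge2\sigma r_{j-1}.$$
Thus $r_j\ge2\sigma r_{j-1}-1\ge\sigma r_{j-1}$ whenever $r_{j-1}\ge1/\sigma$. By induction, $r_{k+i}\ge q^{-5}\sigma^{i-L}$ for $0\le i<L$.

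By (1), the component of $d_j$ orthogonal to $d_{j-1}$ has norm at most $\|g_j\|$. The angle between the lines $\mathbb Rd_j$ and $\mathbb Rd_{j-1}$ is therefore at most $\pi/(2r_j)$. These angles sum to at most $q^5$, so $u_j$ is within $q^5$ of $e$ or of $-e$. Since $g_j^{\mathrm t}e=-q$ and $2q^5<q$, the sign rule selects $e$. Substitution in (3) gives the stated inner steps.

Finally, $g_{k+L}=-qe$ is orthogonal to $y_{k+L-1}$, so $\beta_{k+L}=0$. □

**Remark 3.1.** Two observations used here are central to the analysis of Gilbert and Nocedal (Ref. 5): short steps shrink a PRP direction, and a long direction turns slowly. Lemmas 3.3 and 3.4 use them to obtain lower bounds.

## 4 The mean square gradient

Let
$$E_N=\sup\ \frac1{N\Delta}\sum_{k=0}^{N-1}\|g_k\|^2,$$
where the supremum is over all admissible problems.

**Lemma 4.1.** *If $K<1$, then $NE_N=O(1)$. If $K=1$, then $NE_N=O((\log N/\log\log N)^2)$. If $K>1$, then $E_N\le(4M\log K+o(1))/\log N$.*

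*Proof.* For $K\le1$, let $m$ be the least positive integer with $m^m>1/(1-K)$ if $K<1$, and with $m^m>N$ if $K=1$. By Lemma 3.1, (10) holds for every $k<N$. Summing it gives $NE_N\le36m(m+1)C_0$. For $K=1$ we have $m\sim\log N/\log\log N$.

Let $K>1$, and divide the indices $k<N$ with $g_k\ne0$ into three classes.

- *Indices with $\gamma_k>1/(2K)$, or with $\gamma_k\le1/(2K)$ and $\gamma_{k+1}\ge1/2$.* In the first case $\|g_k\|\le2Kp_k$. In the second, (5) gives $\|g_k\|\le2\|g_{k+1}\|\le4p_{k+1}$. This class contributes $O(\Delta)$ to $\sum\|g_k\|^2$.
- *Other indices with $\|g_k\|^2\le\Delta/\log^2N$.* They contribute at most $N\Delta/\log^2N$.
- *The remaining indices.* Let $\ell$ be their number. They contribute at most $2M\Delta\ell$.

It remains to bound $\ell$, which we may assume positive. Take $A=\log N$. By (5), the sum of $(3AK\gamma_k)^2$ over the third class is at most $C\log^4N$, where $C=9K^2C_0$. Apply (9) on that class, and (8) at all other indices up to its last member. Since $R_k\ge A=R_0$, the inequality of the means yields
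$$1\le(K+1/\log N)^N\,\bigl(C\log^4N/\ell\bigr)^{\ell/2}.$$
Either $\ell\le N/\log^2N$, or $\log(\ell/(C\log^4N))=(1+o(1))\log N$. In both cases $\ell\le(2\log K+o(1))N/\log N$. □

**Lemma 4.2.** *If $K>1$, then $E_N\ge(4M\log K-o(1))/\log N$. If $K=1$, then $NE_N\ge c(\log N/\log\log N)^2$ for some $c>0$ and all large $N$. Both bounds are obtained with coercive functions in $C^\infty(\mathbb R^2)$ and with $Q_k^i=\operatorname{diag}(\nu_1,\nu_2)$.*

*Proof.* Write $x=\xi e+\zeta f$, where $e,f$ is the standard basis. Fix a small $\eta>0$, and let $N\to\infty$. The constants in $O(\eta)$ are independent of $\eta$, while the others may depend on it.

*The run.* It consists of $P$ charging phases, each followed by a crossing phase of $L$ iterations. It starts on the axis $\zeta=0$, at the minimum point of $v$ in the first charging phase. The parameters are

$$P=1,\qquad L=\Big\lfloor\frac{(2-\eta)N\log K}{\log N}\Big\rfloor,\qquad q=\frac1{\sqrt L\,\log L}\qquad\text{if }K>1,$$

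$$P=L,\qquad L=\Big\lfloor\frac{\log N}{2\log\log N}\Big\rfloor,\qquad q=\frac1{I\tau\eta^2L}\qquad\text{if }K=1.$$

Let $T$ be the least integer for which $\Gamma_T$ is at least the right-hand side of (13).

If $K>1$, then $T=(1+o(1))L\log L/(2\log K)$, and the run has $T+L$ iterations. If $K=1$, then $T=\exp((1+o(1))L\log L)$, and the run has at most $L((B+1)T+L)$ iterations. In both cases it has fewer than $N$ iterations when $N$ is large.

Put $\Lambda=I\tau qL$, so that $\Lambda\ge\eta^{-2}$ for large $N$. Choose a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[\eta,1-\eta]$ and equal to 1 on $[2\eta,1-2\eta]$, with $|\chi'|\le C/\eta$ and $|\chi''|\le C/\eta^2$ for an absolute constant $C$. On a crossing that starts at abscissa $\xi_*$, use the profile $a(\xi)=\chi((\xi-\xi_*)/\Lambda)$. Outside the crossings, set $a=0$.

By Lemma 3.4, each crossing has length $\Lambda+O(Lq^5)$, and $a=1$ at $(1-4\eta-o(1))L$ of its iterates. Therefore

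$$\sum_{k<N}\|g_k\|^2\ge(1-4\eta-o(1))PL.\tag{14}$$

Since $PLq^2=O(1)$, the whole run satisfies $\zeta=O(PLq^5)=O(q^3)$.

*The function.* Let $v(\xi)$ follow the profile of Lemma 3.3 on each charging phase and equal $q$ elsewhere, except that it decreases with slope $-h$ beyond the last prescribed iterate.

At each corner of $v$, at least one of the two slopes lies in the open interval $(-2h,\mu)$. On that side of the corner, take an interval of length at most $\tau q/10$ containing no other evaluation point. On this interval, replace $v'$ by a function with the same integral and with values in $[-2h,\mu]$ that joins the two slopes smoothly. This makes $v$ smooth and preserves its values at all evaluation points. Let $\phi$ be a primitive of $-v$. It is coercive.

Put $M'=M-\sqrt\eta$. Let $U$ be a smooth even function with $U=0$ on $[-\eta,\eta]$, $0\le U''\le M'$, and $U''=M'$ outside $[-2\eta,2\eta]$. Define
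$$\mathcal J_0(\xi,\zeta)=\phi(\xi)+a(\xi)\,\frac{\sin\eta\zeta}{\eta}+U(\zeta).$$
Its gradient has the prescribed value at every evaluation point except the crossing points. At a crossing point $z$, the prescribed value is $\nabla\mathcal J_0(z)+\varepsilon_z$, where $\|\varepsilon_z\|\le3\eta q+O(q^3)\le4\eta q$. Set
$$\mathcal J(x)=\mathcal J_0(x)+\sum_z\chi_0\Big(\frac{6\|x-z\|}{\tau q}\Big)\,\varepsilon_z^{\mathrm t}(x-z).$$
The added terms have Hessians $O(\eta)$. Their supports are disjoint, contain no other evaluation point, and avoid the strips where $\phi''\ne0$. Hence $\mathcal J$ is smooth and coercive, and it generates the prescribed run.

Where $\phi''\ne0$, the Hessian of $\mathcal J$ is $\operatorname{diag}(\phi'',U'')$ with $-\mu\le\phi''\le2h$. Elsewhere it is $\operatorname{diag}(0,U'')+O(\eta)$, because $\Lambda\ge\eta^{-2}$. For small $\eta$, it follows that
$$-\mu\,\mathrm{Id}\preceq\nabla^2\mathcal J\preceq\operatorname{diag}(\kappa,M),$$
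so the problem is admissible.

*The value of $\Delta$.* We have $U(\zeta)\ge M'(|\zeta|-2\eta)_+^2/2$ and $|a(\xi)\sin(\eta\zeta)/\eta|\le|\zeta|$. The total decrease of $\phi$ after $x_0$ is $O(PLq^2)$, and the added terms have size $O(q^2)$. Thus

$$\Delta\le1/(2M')+2\eta+O(PLq^2).\tag{15}$$

If $K=1$, then $\Delta=O(1)$, and (14) gives the claim. If $K>1$, then $PLq^2\to0$. Divide (14) by (15), let $N\to\infty$, and then let $\eta\to0$. □

**Theorem 4.1.** *Consider the method (1)–(3) with fixed $\theta\in(0,2)$ and $I\ge1$, under Assumptions 1 and 2. As $N\to\infty$,*

$$E_N\asymp\frac1N\quad\text{if }K<1,\qquad E_N\asymp\frac1N\Big(\frac{\log N}{\log\log N}\Big)^2\quad\text{if }K=1,$$

$$E_N\sim\frac{4\min(\mu,\nu_2)\log K}{\log N}\quad\text{if }K>1.$$

*The same relations hold if the supremum is restricted to coercive $C^\infty$ functions of two variables and to a constant matrix $Q_k^i=Q$.*

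*Proof.* Combine Lemmas 4.1 and 4.2. For $K<1$, any fixed admissible problem with $g_0\ne0$ gives the lower bound. □

## 5 Convergence of the whole gradient series

The examples of Section 4 depend on $N$. We now ask how often the gradient can become large again along one infinite run.

**Definition 5.1.** *A sequence of integers $0=k_0<k_1<\cdots$ is a relapse sequence of a run if*
$$\liminf_{j\to\infty}\|g_{k_j}\|>0\qquad\text{and}\qquad\lim_{j\to\infty}\ \min_{k_{j-1}<k<k_j}\|g_k\|=0 .$$

In this section, the gaps $D_j=k_j-k_{j-1}$ are assumed nondecreasing and at least 16. Put $X_j=D_j$ if $K>1$, and $X_j=\log D_j$ if $K=1$. The relevant condition is

$$\sum_j\frac{\log X_j}{X_j}<\infty.\tag{16}$$

Write $\Psi(x)=(\log x)/x$. This function decreases for $x\ge\log16$. In that range, $\ell\ge1$ and $\ell\log\ell\le Cx$ imply $1/\ell\ge c\Psi(x)$, where $c>0$ depends only on $C$. To see this, treat the cases $\ell\le\sqrt x$ and $\ell>\sqrt x$ separately.

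**Lemma 5.1.** *If $\{k_j\}$ is a relapse sequence for an admissible problem, then $K\ge1$ and (16) holds.*

*Proof.* For $K<1$, Lemma 4.1 gives $g_k\to0$. So $K\ge1$.

Choose $\varepsilon>0$ with $\|g_{k_j}\|\ge2\varepsilon$ for large $j$, and consider only large $j$. Let $i_j\in(k_{j-1},k_j)$ be the last index before $k_j$ at which $\|g\|<\varepsilon$. Put
$$\ell_j=k_j-i_j,\qquad s_j=\sum_{i_j\le k<k_j}p_k^2.$$
By (5), $\sum s_j<\infty$ and $\varepsilon\le K\sqrt{\ell_js_j}$. Hence

$$\sum_j1/\ell_j<\infty.\tag{17}$$

Since $p_k\to0$, we have $\|g_k\|\ge\varepsilon/2$ and $\gamma_k\le2p_k/\varepsilon<1/2$ for $i_j\le k\le k_j$. So (9) with $A=1$, together with $s_j\to0$, gives

$$R_{k_j}\le R_{i_j}\Big(\frac{36K^2s_j}{\varepsilon^2\ell_j}\Big)^{\ell_j/2}\le R_{i_j}\,\ell_j^{-\ell_j/2}.\tag{18}$$

Suppose $K=1$. Then $R_{i_j}\le k_j\le jD_j$, so $\ell_j\log\ell_j\le2\log(jD_j)$. By (17), the nonincreasing sequence $\Psi(\log(jD_j))$ is summable, and is therefore $o(1/j)$. Hence $\log(jD_j)\ge j$ for large $j$, which implies $\log(jD_j)\le2X_j$. Thus $\Psi(\log(jD_j))\ge\Psi(X_j)/2$, and (16) follows.

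Suppose $K>1$. Combining (18) with (8) at all other indices, we obtain, for large $j$,
$$\sum_{j/2<i\le j}\ell_i\log\ell_i\le2k_j\log(K+1)\le CjD_j.$$
If $j$ is a power of 2, at least $j/4$ terms of this sum are at most $4CD_j$. Therefore $\sum_{j/2<i\le j}1/\ell_i\ge cj\Psi(D_j)$. Now (16) follows from (17) and Cauchy's condensation test. □

For the converse, infinitely many crossings must fit into a bounded region. Two nearly stationary points whose function values differ by $H$ must be at a distance of order at least $\sqrt H$. The next lemma provides a path with enough separation.

Let $m\ge14$ be even. Let $\pi_j$, with period $m$, be the vertices of a regular $m$-gon with unit sides, centered at the origin in the first two coordinates of $\mathbb R^8$. Put $\vartheta=\log(5/2)/\log8$, and note that $\vartheta<1/2$.

**Lemma 5.2.** *Let $\{q_j\}$ be positive and summable, with $q_j/2\le q_{j+1}\le q_j$, and let $H_j=\sum_{i\ge j}q_i$. There are points $w_j\in\mathbb R^8$ with $w_j-\pi_j\to0$, and a constant $c>0$, such that for all large $i$ and all $j\ge i+2$,*

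$$\operatorname{dist}\big([w_i,w_{i+1}],[w_j,w_{j+1}]\big)\ge c(H_i-H_j)^\vartheta.\tag{19}$$

*Proof.* Identify the eight octal digits with the elements of $\{0,1\}^3$, the digit zero being the origin. If $H\in[0,1)$ has digits $\epsilon_1,\epsilon_2,\dots$, let
$$\Phi(H)=\sum_{l\ge1}(2/5)^l\epsilon_l\in\mathbb R^3.$$
Then $\Phi(H)\to0$ as $H\to0$. If $H$ and $H'$ first differ in digit $l$, then $|H-H'|\le8^{1-l}$, while some coordinate of $\Phi(H)-\Phi(H')$ has absolute value at least $(2/5)^l/3$. Hence

$$\|\Phi(H)-\Phi(H')\|\ge\tfrac2{15}|H-H'|^\vartheta.\tag{20}$$

For large $j$, define in $\mathbb R^2\times\mathbb R^3\times\mathbb R^3$
$$w_j=\begin{cases}(\pi_j,\ \Phi(H_j),\ \Phi(H_{j-1}))&\text{for even }j,\\ (\pi_j,\ \Phi(H_{j-1}),\ \Phi(H_j))&\text{for odd }j.\end{cases}$$
Along $[w_j,w_{j+1}]$, the block determined by the parity of $j$ is constant and equal to $\Phi(H_j)$. Let $x$ and $x'$ belong to segments $i$ and $j$ respectively. We distinguish four cases modulo $m$.

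- If $j\equiv i$, apply (20) to the constant block.
- If $j\equiv i+1$, the planar projections of the two segments meet at an obtuse angle. Since the segments have length at most 2, both $\|x-w_{i+1}\|$ and $\|x'-w_j\|$ are at most $2\|x-x'\|$. Thus $5\|x-x'\|\ge\|w_{i+1}-w_j\|\ge\|\Phi(H_{i+1})-\Phi(H_j)\|$. Now use (20) and $H_{i+1}-H_j\ge(H_i-H_j)/3$.
- If $j\equiv i-1$, argue in the same way with $w_i$ and $w_{j+1}$.
- Otherwise, the planar projections are disjoint sides of a fixed polygon. □

**Lemma 5.3.** *Let $K\ge1$, and let (16) hold. Then $\{k_j\}$ is a relapse sequence for an admissible problem with $n=9$, a coercive function $\mathcal J$, and $Q_k^i=\nu_1\mathrm{Id}$.*

*Proof.* Put $\delta=2\pi/m$. We first fix a large $m$, and then take a large starting index $j_0$. The constants in $O(\delta)$ are independent of $m$. The notation $o(1)$ refers to $j_0\to\infty$ with $m$ fixed, uniformly in $j\ge j_0$.

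*Step 1: the slopes.* The sequence $\Psi_j=\Psi(X_j)$ is nonincreasing and summable. Choose increasing indices $t_i$ with $\sum_j\min(\Psi_j,\Psi_{t_i})\le2^{-i}$, and put $\Psi_j'=\sum_i\min(\Psi_j,\Psi_{t_i})$. This sequence is nonincreasing and summable, and $\Psi'_j/\Psi_j\to\infty$. Let $q_1=\Psi_1'$ and $q_{j+1}=\max(\Psi'_{j+1},(1-\delta)q_j)$. Then

$$\sum_jq_j<\infty,\qquad(1-\delta)q_j\le q_{j+1}\le q_j,\qquad q_j^{-1}\log q_j^{-1}=o(X_j).\tag{21}$$

Take the points $w_j$ from Lemma 5.2. Let $f$ be the last basis vector of $\mathbb R^9$, and let $\bar x$ denote the projection of $x$ on $f^\perp=\mathbb R^8$.

Let $\chi:\mathbb R^9\to[0,1]$ be the sum of $m$ translates of a fixed smooth radial function, centered at the midpoints of the sides of the polygon. Each translate equals 1 within distance $1/8$ of its center, and 0 beyond distance $1/6$. Put
$$V(x)=\delta\,\chi(x)\,f^{\mathrm t}x,\qquad a(x)=\delta\chi(\bar x).$$
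Then $\nabla^2V=O(\delta)$ and $\nabla V(\bar x)=a(x)f$.

*Step 2: the run.* It consists of legs $j=j_0,j_0+1,\dots$. Leg $j$ starts at an iterate $z_j$ with $\bar z_j=w_j+O(q_j)$, and $z_{j_0}=x_0=w_{j_0}$. Let $e_j$ be the unit vector from $\bar z_j$ to $w_{j+1}$. The angle $\delta_j$ between $e_{j-1}$ and $e_j$ is $\delta+o(1)$. The gradients on leg $j$ are prescribed as follows.

1. At $z_j$, return $-q_{j-1}\cos(\delta_j)\,e_j$, or $-q_je_j$ if $j=j_0$. For $j>j_0$, this is the orthogonal projection of the preceding gradient $-q_{j-1}e_{j-1}$ on $\mathbb Re_j$. Hence $\beta=0$, and the new direction is $e_j$.
2. Return $-q_je_j$ up to the first iterate $o_j$ at distance at least $1/4$ from $z_j$. By (12), the direction remains $e_j$, and $d=-g=q_je_j$ at $o_j$.
3. Perform a charging phase with $q=q_j$ and the value $T_j$ defined below.
4. Perform a crossing phase with $q=q_j$, $\eta=\delta$, profile $a$, and length $L_j=\lceil1/(2I\tau q_j)\rceil$.
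5. Return $-q_je_j$ until the projection of an iterate reaches or passes $w_{j+1}$. That iterate is $z_{j+1}$.

Let $k_j'$ be the iteration number of $o_j$, and choose
$$T_j=\big\lfloor(k_j-k_j'-L_j/2)/(B+1)\big\rfloor.$$
Then iteration $k_j$ occurs within $O(1)$ iterations of the middle of the crossing. Inductively, $k_j'\le k_{j-1}+O(1/q_j)$, so (21) gives $T_j\ge D_j/(2B+2)$. Therefore $\log\Gamma_{T_j}\ge cX_j$, both for $K>1$ and for $K=1$. By (21), the logarithm of the right-hand side of (13) is $o(X_j)$. So Lemma 3.4 applies on every leg.

The charging phase has length $O(q_j)$, and the crossing has length $1/2+o(1)$. Thus $\bar x_{k_j}$ is within $o(1)$ of the midpoint of a side, and $\|g_{k_j}\|\ge\delta$. For $j>j_0$, the iterate $z_j$ occurs between iterations $k_{j-1}$ and $k_j$, and its gradient has norm at most $q_{j-1}$. Hence $\{k_j\}$ is a relapse sequence of the prescribed run.

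On leg $j$, the last coordinate varies by $O(q_j^4)$, so it converges along the run. Translate the entire run along $f$ to make its limit zero. This changes none of the prescribed gradients. The last coordinate on leg $j$ is now $O(\sum_{i\ge j}q_i^4)=O(q_j^3)$.

*Step 3: the charging regions.* Write $x-o_j=\xi e_j+x_\perp$ with $x_\perp\perp e_j$. Let $v_j$ and $\bar\xi_j$ be the profile and the length of the $j$th charging phase. Define
$$\psi(\xi)=\int_0^\xi(q_j-v_j(t))\,dt,\qquad \omega(x_\perp)=\chi_0(\|x_\perp\|/\sqrt{q_j}),$$
$$P_j(x)=\psi(\xi)\,\chi_0(|\xi|/\sqrt{q_j})\,\omega(x_\perp),\qquad Z_j=\{x:\ 0\le\xi\le\bar\xi_j,\ \|x_\perp\|\le2\sqrt{q_j}\}.$$
We have $\psi=O(q_j^2)$, $|\psi'|\le q_j$ and $-\mu\le\psi''\le h$. On the axis of the cylinder $Z_j$, the vector $-q_je_j+\nabla P_j$ is the prescribed gradient. Outside $Z_j$, $\nabla P_j=O(q_j^{3/2})$ and $\nabla^2P_j=O(q_j)$.

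Inside $Z_j$ we have $P_j=\psi\omega$, so $\nabla^2P_j\preceq(h+o(1))\mathrm{Id}$ almost everywhere. For the lower bound, take $s\in\mathbb R$ and $t\perp e_j$. The quadratic form of $\nabla^2P_j+\mu\,\mathrm{Id}$ at $se_j+t$ is at least

$$\mu(1-\omega)s^2-2q_j\|\nabla\omega\|\,|s|\,\|t\|+\mu\|t\|^2/2.\tag{22}$$

The function $1-\omega$ is nonnegative and has Hessian $O(1/q_j)$. The argument for the last inequality of (5) therefore gives $\|\nabla\omega\|^2\le O(1/q_j)(1-\omega)$. So (22) is nonnegative for small $q_j$. We conclude that

$$-\mu\,\mathrm{Id}\preceq\nabla^2P_j\preceq\kappa\,\mathrm{Id}\quad\text{almost everywhere on }Z_j.\tag{23}$$

*Step 4: interpolation.* Let $S_j$ consist of $Z_j$ and the evaluation points of leg $j$, including $z_j$ and excluding $z_{j+1}$. Both $S_j$ and the support of $P_j$ lie within $O(\sqrt{q_j})$ of $[w_j,w_{j+1}]$. Since $q_j\le q_i\le H_i-H_j$ for $j>i$, and $\vartheta<1/2$, these sets also satisfy (19), with $c/2$ in place of $c$. Also, $o_j$ lies about a quarter of the way along its side. It follows that the support of $P_j$ meets no other leg, no other support of a $P_i$, and not the support of $V$.

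Let $Y_j$ be the affine functions with gradients $-q_je_j$ such that $Y_{j-1}(z_j)=Y_j(z_j)$ and $Y_j(z_j)\to0$. They exist because $\sum q_j<\infty$. On $S_j$, set
$$F=Y_j,\qquad G=-q_je_j+\varepsilon.$$
Here $\varepsilon=0$ on $Z_j$. At the other points of $S_j$, we choose $\varepsilon$ so that $G+\nabla V+\nabla P_j$ is the prescribed gradient. At $z_j$ we have $\|\varepsilon\|\le2\delta q_j$. At crossing points we have $\|\varepsilon\|\le3\delta q_j+O(q_j^{3/2})$. Elsewhere $\varepsilon=0$. So $\|\varepsilon\|\le4\delta q_j$ on $S_j$. Finally, set $F=0$ and $G=0$ on $\{\|x\|\ge m\}$.

We verify (6) with $\lambda=O(\delta)$ on the union of these sets, for either order of the two points.

- *Both points in $S_j$.* If both are in $Z_j$, the left-hand sides of (6) vanish. Otherwise, two distinct points are at least $\tau q_j/2$ apart, and only $\varepsilon$ contributes.
- *$x\in S_{j-1}$ and $x'\in S_j$.* The vectors $z_j-x$ and $x'-z_j$ have a nonnegative inner product. Hence $\|x'-x\|\ge\max(\|x-z_j\|,\|x'-z_j\|)\ge\tau q_j$. The affine function $Y_j-Y_{j-1}$ vanishes at $z_j$ and has gradient $O(\delta)q_j$. Together with the bound on $\varepsilon$, this gives (6).
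- *$x\in S_i$ and $x'\in S_j$ with $j\ge i+2$.* Put $H=H_i-H_j$. Then $F(x)-F(x')$, $G(x)$ and $G(x')$ are all $O(H)$, while $\|x-x'\|\ge cH^\vartheta/2$. So (6) holds with $\lambda=O(H^{1-2\vartheta})=o(1)$.
- *$x\in S_j$ and $\|x'\|\ge m$.* The points are at least 1 apart, and $F(x)$ and $G(x)$ are $o(1)$.

Let $W$ be the extension given by Lemma 2.2, and define
$$\mathcal J(x)=W(x)+V(x)+\sum_{j\ge j_0}P_j(x)+\frac\kappa2(\|x\|-m)_+^2 .$$
The series converges in $C^1$. The function $\mathcal J$ is coercive, and it has the prescribed gradient at every evaluation point.

It remains to bound its curvature. Replace the series by any partial sum. In the interior of $Z_j$, the function $W$ is affine and $V=0$, so the Hessian is either zero or given by (23). For $\|x\|>m$, only the last term remains, and its Hessian lies between $0$ and $\kappa\,\mathrm{Id}$. Almost everywhere else, the Hessian is $O(\delta)+o(1)$.

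For large $m$ and $j_0$, the Hessian therefore lies between $-\mu\,\mathrm{Id}$ and $\kappa\,\mathrm{Id}$ almost everywhere. Since $\kappa=\min(\mu,\nu_1)$, this gives the Lipschitz bound of Assumption 1 and the majorization of Assumption 2. Both inequalities pass to the $C^1$ limit $\mathcal J$. □

**Theorem 5.1.** *Consider the method (1)–(3) with fixed $\theta\in(0,2)$ and $I\ge1$, under Assumptions 1 and 2.*

*(i) The gradients tend to zero for every admissible problem, in every dimension, if and only if $K<1$, that is,*
$$\theta<(2^{1/I}-1)\,\nu_1/\mu .$$

*(ii) Let $\{k_j\}$ have nondecreasing gaps $D_j\ge16$. It is a relapse sequence for some admissible problem if and only if*
$$K>1\ \text{ and }\ \sum_j\frac{\log D_j}{D_j}<\infty,\qquad\text{or}\qquad K=1\ \text{ and }\ \sum_j\frac{\log\log D_j}{\log D_j}<\infty .$$

*Both statements remain true if the problems are restricted to coercive functions on $\mathbb R^9$ with $Q_k^i=\nu_1\mathrm{Id}$.*

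*Proof.* Statement (ii) combines Lemmas 5.1 and 5.3. If $K<1$, then $\sum\|g_k\|^2<\infty$ by Lemma 4.1. If $K\ge1$, apply Lemma 5.3 to any gaps that grow fast enough. This proves (i). □

For example, when $K>1$, gaps that eventually equal $\lceil j\log^sj\rceil$ are possible exactly for $s>2$. When $K=1$, the same is true of the gaps $\lceil\exp(j\log^sj)\rceil$.

**Remark 5.1.** Prescribing a run and completing it by Whitney extension is a technique used by Mascarenhas (Ref. 13) for the BFGS and Gauss–Newton methods. The digit map $\Phi$ is in the spirit of Whitney's function that is not constant on a connected set of critical points (Ref. 14).

## 6 Discussion

### 6.1 The choice of parameters

Take the simplest majorant, $Q_k^i=\mu\,\mathrm{Id}$, with $\theta=1$. Then $K=2^I-1$, so a single inner iteration is exactly critical. For $I\ge2$, the worst-case mean square gradient is asymptotic to
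$$4\mu\Delta\,\log(2^I-1)/\log N,$$
whereas steepest descent with step $1/\mu$ guarantees $2\mu\Delta/N$. By this measure, each additional inner iteration worsens the guarantee.

Ref. 3 recovers the linear conjugate gradient algorithm by taking $\theta=1$ and $Q_k^i$ equal to the Hessian. This choice has $\nu_1\le\mu$, and hence $K\ge1$. By Theorem 5.1, no condition on $(\theta,I,\mu,\nu_1,\nu_2)$ can both admit this choice and guarantee $g_k\to0$ on all admissible problems. In particular, for PRP, the liminf in Theorem 4.1 of Ref. 3 cannot be replaced by a limit. It can be strengthened to convergence of the mean square gradient to zero, at the rates of our Theorem 4.1.

Our examples are nonconvex and rely on exact arithmetic, so they make no claim about typical runs or about convex quadratics. We have not determined the leading constant of $E_N$ at $K=1$, and we do not claim that dimension nine is minimal.

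### 6.2 Other conjugacy formulas

Without convexity, Ref. 3 also covers the coefficients
$$\beta_{k+1}=\frac{g_{k+1}^{\mathrm t}y_k}{(1-\omega)\|g_k\|^2-\omega\,d_k^{\mathrm t}g_k},\qquad \omega\in[0,1],$$
with $\beta_{k+1}=0$ when the denominator vanishes. The value $\omega=0$ gives PRP, and $\omega=1$ gives the Liu–Storey method.

No threshold occurs for a fixed $\omega>0$. Indeed, the denominator is at least $\omega p_k\|d_k\|$, so (5) gives $\|\beta_{k+1}d_k\|\le(K/\omega)\|g_{k+1}\|$. Take the inner product of the direction formula in (1) with $g_{k+1}$, and use $|g_{k+1}^{\mathrm t}u_k|\le(1+K)p_k$. This yields
$$\|g_{k+1}\|\le(1+K/\omega)\,p_{k+1}+(K/\omega)(1+K)\,p_k .$$
Hence $\sum\|g_k\|^2=O(\Delta)$ for every $\theta\in(0,2)$ and every $I$. Among the members of this family with constant $\omega$, only PRP exhibits the slow rates of Section 4 and the relapses of Section 5.
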